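# A two-root proof of degeneracy for Paatero's PARAFAC arrays

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Paatero constructed a one-parameter family of real three-way arrays from three linearly independent pairs of vectors. The rank is 2 when the parameter is positive and 3 otherwise. Thus the array at zero has arbitrarily good two-factor approximations but no exact two-factor representation. A short proof is given for the whole family. The lower bound on the rank is obtained by using twice the fact that a non-constant affine function has a root. This is a reduced form of the classical substitution method, in which no determinant, eigenvalue or matrix rank is computed. The same argument gives the ranks of Paatero's higher-order examples.

KEY WORDS: CANDECOMP; degeneracy; PARAFAC; rank; substitution method; three-way arrays

## 1. INTRODUCTION

A CANDECOMP/PARAFAC model with $R$ factors writes a real $I\times J\times K$ array $\underline{\mathrm X}$ as

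$$x_{ijk}=\sum_{r=1}^{R}a_{ir}b_{jr}c_{kr}\tag{1}$$

A least squares fit of this model may fail to have a solution: the error can tend to zero while the loadings grow without bound. The main result of Paatero [1] is an explicit family of arrays exhibiting this behavior (his Equations (5)–(8)).

The approximation is verified by multiplying out. What needs an argument is that no exact two-factor model exists. Section 2.2 below does this in a few lines, directly from Equation (1). Sections 3 and 4 treat the other examples of Reference [1] and are not needed for the main theorem.

### 1.1. Notation

The array with elements $p_iq_js_k$ is written $[\mathbf p,\mathbf q,\mathbf s]$, so Equation (1) reads $\underline{\mathrm X}=\sum_r[\mathbf a_r,\mathbf b_r,\mathbf c_r]$. The vector with elements $\sum_{j,k}x_{ijk}u_jv_k$ is written $\underline{\mathrm X}(\mathbf u,\mathbf v)$. For the model (1),

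$$\underline{\mathrm X}(\mathbf u,\mathbf v)=\sum_{r=1}^R(\mathbf b_r\cdot\mathbf u)(\mathbf c_r\cdot\mathbf v)\,\mathbf a_r\tag{2}$$

All vectors and arrays are real, and norms are Euclidean.

### 1.2. Terminology

The *rank* of an array is the least $R$ for which Equation (1) can hold. An array is *degenerate* if it is a limit of arrays of lower rank. The arrays $[\mathbf a_r,\mathbf b_r,\mathbf c_r]$ are the *terms* of a model, and the vectors in them are its *loadings*. An *affine* function is a linear function plus a constant.

### 1.3. Previous work by Kruskal, Paatero and others

Paatero reports that Kruskal had found the approximating model in unpublished work. To determine the rank, Paatero passes to a $2\times2\times2$ core array by a result of Kruskal [2]. He then applies the sign criterion of Kruskal and Ten Berge [3,4] for a quartic polynomial. Three other proofs are in common use.

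1. *Eigenvalues.* After reduction to the core, one slice is inverted and the quotient of the slices is tested for diagonalizability. This underlies the polynomial criterion and the classification of de Silva and Lim [5]; see also Reference [6].
2. *The span of the slices.* A dimension count shows that rank 2 would force this span to contain two independent matrices of rank one. A determinant shows that it does not. This idea appears in Dür, Vidal and Cirac [7]; a recent short version is Remark 4.8 of Ikeda [8].
3. *Substitution.* The slices are combined so that one term disappears, and the resulting matrix is shown still to have rank 2. The method goes back to Pan [9]. Kruskal's lower bound [2, p. 108] is of this kind, as are the inductive proofs for the multiway analogue of the degenerate array [10, Appendix B.1; 11, Corollary 6.2].

The third proof is the closest to the present one, and the idea of removing a term by substitution comes from it. Here two modes are normalized at the outset, so that the array becomes the pair of polynomials $y+z$ and $1+hyz$. Both terms can then be removed by taking roots, and no matrix is left to examine. Relative to the third proof, which is already short, the saving is modest: the matrix rank step disappears. Relative to Reference [1], the core reduction and the quartic criterion disappear as well.

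The rank values themselves are not new. These arrays are multiplication tables of small algebras, so the lower bounds on rank also follow from the theorem of Alder and Strassen [12]. None of the cited results is used in the proofs below.

## 2. DEGENERATE ARRAYS AND THE TWO-ROOT ARGUMENT

Let each of the pairs $\{\mathbf a,\boldsymbol\alpha\}$, $\{\mathbf b,\boldsymbol\beta\}$ and $\{\mathbf c,\boldsymbol\gamma\}$ of *generating vectors* be linearly independent. The dimensions $I,J,K\ge2$ are arbitrary. For real $h$, put

$$\underline{\mathrm X}_h=[\boldsymbol\alpha,\mathbf b,\mathbf c]+[\mathbf a,\boldsymbol\beta,\mathbf c]+[\mathbf a,\mathbf b,\boldsymbol\gamma]+h[\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma]\tag{3}$$

**Theorem.** *The rank of $\underline{\mathrm X}_h$ is 2 for $h>0$ and 3 for $h\le0$. In particular, $\underline{\mathrm X}_0=\lim_{h\downarrow0}\underline{\mathrm X}_h$ is degenerate.*

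### 2.1. Models with two and three factors

Multiplying out gives, for all $t$ and $h$,

$$2t\,\underline{\mathrm X}_{t^2}=[\mathbf a+t\boldsymbol\alpha,\ \mathbf b+t\boldsymbol\beta,\ \mathbf c+t\boldsymbol\gamma]-[\mathbf a-t\boldsymbol\alpha,\ \mathbf b-t\boldsymbol\beta,\ \mathbf c-t\boldsymbol\gamma]\tag{4}$$

$$\underline{\mathrm X}_h=[\mathbf a,\ \mathbf b+\boldsymbol\beta,\ \mathbf c+\boldsymbol\gamma]+[\boldsymbol\alpha-\mathbf a,\ \mathbf b,\ \mathbf c]+[h\boldsymbol\alpha-\mathbf a,\ \boldsymbol\beta,\ \boldsymbol\gamma]\tag{5}$$

Hence two factors suffice when $h>0$, and three always suffice. Equation (4) with $t=\epsilon^3/2$ is the model of Kruskal and Paatero. Equation (5) is Karatsuba's three-multiplication identity [13].

### 2.2. The lower bound

Take any $R$-factor model of $\underline{\mathrm X}_h$. By linear independence, there are vectors $\mathbf u$ and $\mathbf v$, affine in real variables $y$ and $z$ respectively, such that

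$$\mathbf b\cdot\mathbf u=1,\qquad\boldsymbol\beta\cdot\mathbf u=y,\qquad\mathbf c\cdot\mathbf v=1,\qquad\boldsymbol\gamma\cdot\mathbf v=z$$

Equation (2) becomes

$$(y+z)\,\mathbf a+(1+hyz)\,\boldsymbol\alpha=\sum_{r=1}^Rf_r(y)\,g_r(z)\,\mathbf a_r\tag{6}$$

where $f_r=\mathbf b_r\cdot\mathbf u$ and $g_r=\mathbf c_r\cdot\mathbf v$ are affine.

The left side depends on $y$, so some $f_r$ is non-constant. Fix $y$ at its root, which removes term $r$. The left side still depends on $z$, so some $g_s$ with $s\ne r$ is non-constant. Fix $z$ at its root, which removes term $s$.

Thus $R\ge2$. If $R=2$, the right side is now zero, so $y+z=0$ and $1+hyz=0$. These give $hy^2=1$, and hence $h>0$. This proves the theorem. ∎

### 2.3. Discussion of the result

Two standard compactness arguments (cf. Reference [5]) complete the description of $\underline{\mathrm X}_0$ as a boundary point.

*In every sequence of two-factor models converging to $\underline{\mathrm X}_0$, the norms of both terms tend to infinity.* Otherwise one term is bounded along a subsequence, and so is the other, because their sum converges. Rescale each term so that its three loadings have equal norms, using zero loadings for a zero term. Along a further subsequence all the loadings converge. Their limits form a two-factor model of $\underline{\mathrm X}_0$, contrary to the theorem.

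*For $h<0$, no sequence of two-factor models converges to $\underline{\mathrm X}_h$.* Given a two-factor model, choose a unit vector $\mathbf u$ in the plane of $\mathbf b,\boldsymbol\beta$ orthogonal to $\mathbf b_1$. Choose a unit vector $\mathbf v$ in the plane of $\mathbf c,\boldsymbol\gamma$ orthogonal to $\mathbf c_2$. Both terms in Equation (2) then vanish. If such models converged to $\underline{\mathrm X}_h$, a subsequence would give unit vectors in these planes with $\underline{\mathrm X}_h(\mathbf u,\mathbf v)=\mathbf 0$. Writing $h=-\sigma^2$, this says that

$$(\mathbf b\cdot\mathbf u+\mathrm i\sigma\,\boldsymbol\beta\cdot\mathbf u)(\mathbf c\cdot\mathbf v+\mathrm i\sigma\,\boldsymbol\gamma\cdot\mathbf v)=0$$

This is impossible, since neither complex number is zero.

## 3. THE PARABOLA OF DEGENERACY

With the same generating vectors and $e\ne0$, consider

$$\underline{\mathrm Y}=[\boldsymbol\alpha,\mathbf b,\mathbf c]+[\mathbf a,\boldsymbol\beta,\mathbf c]+d[\boldsymbol\alpha,\boldsymbol\beta,\mathbf c]+e[\mathbf a,\mathbf b,\boldsymbol\gamma]+h[\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma]\tag{7}$$

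For coordinate vectors this is the $2\times2\times2$ array used in Paatero's numerical experiments (his Equation (21)). Multiplying out shows that $\underline{\mathrm Y}$ is the array (3) formed with the same $\boldsymbol\alpha,\boldsymbol\beta$ and with

$$\mathbf a'=\mathbf a+\frac d2\boldsymbol\alpha,\quad\mathbf b'=\mathbf b+\frac d2\boldsymbol\beta,\quad\mathbf c'=\mathbf c-\frac{ed}2\boldsymbol\gamma,\quad\boldsymbol\gamma'=e\boldsymbol\gamma,\quad h'=\frac{e^2d^2+4eh}{4e^2}\tag{8}$$

The new pairs are again independent. By the theorem, $\underline{\mathrm Y}$ has rank 2 if $e^2d^2+4eh>0$ and rank 3 otherwise. It is degenerate on the parabola $4h=-ed^2$.

Paatero's second degenerate example (his Equation (11)) is the case $e=1$, $d=-\epsilon^3$, $h=0$. Its two terms are obtained from Equation (4) by using the vectors (8) and $t=\epsilon^3/2$.

## 4. HIGHER-ORDER DEGENERACIES

The argument of Section 2.2 works with several variables, each of which removes one term.

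**Lemma.** *Let $\mathbf u$ be affine in $\mathbf y\in\mathbb R^m$, let $\mathbf v$ be affine in $\mathbf z\in\mathbb R^n$, and put $F(\mathbf y,\mathbf z)=\underline{\mathrm X}(\mathbf u,\mathbf v)$. Suppose that $F$ is one-to-one in $\mathbf y$ for some $\mathbf z$, is one-to-one in $\mathbf z$ for every $\mathbf y$, and never vanishes. Then the rank of $\underline{\mathrm X}$ is at least $m+n+1$.*

*Proof.* An $R$-factor model gives $F=\sum_rf_r(\mathbf y)g_r(\mathbf z)\mathbf a_r$ with affine $f_r$ and $g_r$. The gradients of the $f_r$ span $\mathbb R^m$, since $F$ would be constant in any direction orthogonal to them all. Thus $m$ of the $f_r$ have independent gradients, and therefore a common root. Fix $\mathbf y$ there. By the same reasoning, $n$ of the remaining $g_r$ have a common root. Fix $\mathbf z$ there. Since $F\ne\mathbf 0$, at least one more term is present. ∎

### 4.1. The three-factor example

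Let each of the sets $\{\mathbf a,\bar{\mathbf a},\boldsymbol\alpha\}$, $\{\mathbf b,\boldsymbol\beta,\boldsymbol\mu\}$ and $\{\mathbf c,\boldsymbol\gamma,\boldsymbol\nu\}$ be linearly independent. Up to scaling, Paatero's three-factor model is

$$\frac1t\Big([\mathbf a+t\boldsymbol\alpha,\ \mathbf b+t\boldsymbol\beta,\ \mathbf c+t\boldsymbol\gamma]+[\bar{\mathbf a},\ \mathbf b+t\boldsymbol\mu,\ \mathbf c+t\boldsymbol\nu]-[\mathbf a+\bar{\mathbf a},\ \mathbf b,\ \mathbf c]\Big)$$

As $t\to0$ it converges to

$$[\boldsymbol\alpha,\mathbf b,\mathbf c]+[\mathbf a,\boldsymbol\beta,\mathbf c]+[\mathbf a,\mathbf b,\boldsymbol\gamma]+[\bar{\mathbf a},\boldsymbol\mu,\mathbf c]+[\bar{\mathbf a},\mathbf b,\boldsymbol\nu]\tag{9}$$

Let $\mathbf u$ have inner products $1,y_1,y_2$ with $\mathbf b,\boldsymbol\beta,\boldsymbol\mu$, and let $\mathbf v$ have inner products $1,z_1,z_2$ with $\mathbf c,\boldsymbol\gamma,\boldsymbol\nu$. For the array (9),

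$$F=\boldsymbol\alpha+(y_1+z_1)\,\mathbf a+(y_2+z_2)\,\bar{\mathbf a}$$

The lemma applies with $m=n=2$. Since the expression (9) has five terms, its rank is exactly 5.

### 4.2. Superpositions

Add $N$ arrays of the form (3), with parameters $h_1,\dots,h_N$. Assume that the $2N$ generating vectors of each mode are linearly independent. *If exactly $M$ of the parameters are non-positive, the sum has rank $2N+M$.*

Equations (4) and (5) give the upper bound. For the lower bound, prescribe for the $l$th array

$$\mathbf b^{(l)}\cdot\mathbf u=1,\qquad\boldsymbol\beta^{(l)}\cdot\mathbf u=y_l,\qquad\mathbf c^{(l)}\cdot\mathbf v=w_l,\qquad\boldsymbol\gamma^{(l)}\cdot\mathbf v=z_l$$

Set $w_1=1$, and set $y_l=0$ whenever $h_l>0$. This leaves $m=M$ free variables in $\mathbf u$ and $n=2N-1$ in $\mathbf v$, and

$$F=\sum_{l=1}^N\Big((y_lw_l+z_l)\,\mathbf a^{(l)}+(w_l+h_ly_lz_l)\,\boldsymbol\alpha^{(l)}\Big)\tag{10}$$

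When every $w_l=1$ and every $z_l=0$, this is one-to-one in $\mathbf y$.

For any fixed $\mathbf y$, the right side is linear in the $2N$ quantities $w_l,z_l$. It vanishes only if $z_l=-y_lw_l$ and $(1-h_ly_l^2)w_l=0$ for every $l$. Since $h_ly_l^2\le0$, this forces all $w_l=z_l=0$. Hence $F$ is one-to-one in the variables of $\mathbf v$, and it never vanishes when $w_1=1$.

The lemma gives the lower bound $2N+M$. For $N=2$, these are the ranks 4, 5 and 6 stated in Reference [1].

## 5. CONCLUSIONS

Paatero's degeneracy theorem follows from two identities and two choices of a root. A two-factor model would force $y+z$ and $1+hyz$ to have a common real zero, and they have one only when $h>0$. The argument covers all dimensions $I,J,K\ge2$ and all real $h$ at once, and it assumes nothing about the loadings of the model. With more variables, it also gives the ranks of the higher-order examples.
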